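# Convergence of an Augmented Lagrangian Distributed Algorithm for Single-Resource Allocation with Nonsmooth Weakly Convex Costs

Claude

*Autonomous unpublished manuscript*

Abstract— **We study Kia's distributed Augmented Lagrangian algorithm for allocating one scalar resource among $N$ agents on a fixed connected undirected graph. It is known to converge for differentiable convex costs and penalty weights $\rho\in(0,1)$. We extend this guarantee to $\mu$-weakly convex costs, which may be nonconvex and nonsmooth and may include hard capacity limits. We assume that the demand is strictly feasible, and that either the feasible sublevel sets are bounded or the problem is convex and solvable. Every trajectory then converges to a single KKT point if $\rho>(N-1)\big(\mu+4(1+1/\lambda_2)\sqrt{\mu}\big)^2$, where $\lambda_2$ is the algebraic connectivity. No Lipschitz, error-bound or Kurdyka–Łojasiewicz hypothesis is used. For convex costs the condition reduces to $\rho>0$. On each fixed graph the threshold has the optimal order in $\mu$, and its leading term $(N-1)\mu^2$ is exact as $\mu\to\infty$. In contrast, when $\mu^2>N/(N-1)$, no penalty weight gives this guarantee for the central Augmented Lagrangian dynamics.**

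## I. Introduction

This paper concerns in-network resource allocation, in which agents with private costs must jointly supply a given demand while talking only to their neighbors. Economic dispatch is the standard application. Generators have hard output limits, and valve-point effects give their costs both kinks and concave pieces. We ask whether a simple distributed solver designed for smooth convex costs still converges for such costs.

Kia [1] proposed a continuous-time Augmented Lagrangian algorithm in which each agent stores three scalars and transmits one. By [1, Theorem 5.1], it converges to a KKT point when the costs are convex and differentiable and $\rho\in(0,1)$. Moradian and Kia [2] extended the design to several affine constraints and arbitrary local weights $\rho^i>0$. They multiply the gradient and multiplier terms by $1+\rho^i$, so the relative weight of the penalty remains below one, and their costs are still convex and differentiable. The projected dynamics of [3] and the accelerated dynamics of [4] also rely on convexity.

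For nonconvex resource allocation, [5] constructs multi-agent systems that are stable at a local minimizer. Global results for Augmented Lagrangian methods are available in the centralized setting, with general linear constraints but additional regularity. Zhang and Luo [6] treat costs with Lipschitz gradient over polyhedra. Zeng, Yin and Zhou [7] treat weakly convex costs. They need an implicit Lipschitz subgradient condition to keep the penalty independent of the target accuracy. For convergence to a point they also assume bounded iterates and a Kurdyka–Łojasiewicz inequality.

We show that the algorithm of [1], with gradients replaced by subgradients, needs none of these regularity conditions. For scalar weakly convex costs satisfying Assumption 1 below, it converges to a single KKT point once $\rho$ exceeds an explicit threshold (Theorem 5.1). The threshold vanishes for convex costs, so this result contains [1, Theorem 5.1] and removes both differentiability and the restriction $\rho<1$ from it. We also prove that the threshold is asymptotically exact as the weak convexity modulus grows (Proposition 5.1). For nonconvex costs, we do not claim that the limit is a minimizer.

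Several of our tools have precedents. Proximal value functions serve as potentials in [6]–[8]. Lemma 5.2 is a time-domain multiplier argument in the tradition of Popov and of Zames and Falb [9]. Park and Pego [10] use a Łojasiewicz-type inequality near a curve of equilibria to prove convergence of a mass-conserving gradient flow, and our proof that the multiplier converges adapts that idea. The main new ingredient is the corrected cost of Lemma 5.1. Its derivative is controlled by the disagreement among the marginal costs, with no upper bound on their curvature.

## II. Notations and Definitions

We write $\mathbf 1$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm, and $\Pi=I-\frac1N\mathbf 1\mathbf 1^\top$. Superscripts index agents. Each row of $\Pi$ has squared norm $(N-1)/N$, so
$$\|\Pi z\|_\infty\le\sqrt{(N-1)/N}\,\|\Pi z\|.\tag{1}$$
The graph $\mathcal G$ is fixed, undirected and connected, with $N\ge2$ nodes and weights $\mathsf a_{ij}=\mathsf a_{ji}\ge0$. Its Laplacian $L$ has pseudoinverse $L^+$ and smallest positive eigenvalue $\lambda_2$. We put $\kappa=1/\lambda_2$.

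A function $\phi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is *$\mu$-weakly convex*, $\mu\ge0$, if $\phi+\frac\mu2\|\cdot\|^2$ is proper, lower semicontinuous and convex. We write $g\in\partial\phi(x)$ if
$$\phi(u)\ge\phi(x)+g^\top(u-x)-\tfrac\mu2\|u-x\|^2\quad\text{for all }u.\tag{2}$$
The operator $\partial\phi+\mu I$ is maximal monotone, and $\operatorname{dom}\partial\phi$ is dense in $\operatorname{dom}\phi$. We use the following standard facts.

**(F1)** If $g_j\in\partial\phi(x_j)$ and $(x_j,g_j)\to(x,g)$, then $g\in\partial\phi(x)$ and $\phi(x_j)\to\phi(x)$.

**(F2)** Let $z(t)$ be locally Lipschitz, and let $g(t)\in\partial\phi(z(t))$ almost everywhere, with $g$ locally bounded. Then $\phi\circ z$ is locally Lipschitz, with derivative $g^\top\dot z$ almost everywhere. Indeed, (F1) supplies locally bounded subgradients at all times, and (2), applied to time increments of both signs, gives both claims.

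**(F3)** If $A$ is maximal monotone, $F$ is globally Lipschitz and $z(0)\in\operatorname{dom}A$, then $\dot z\in-Az+F(z)$ has a unique Lipschitz solution on every interval $[0,T]$ [11, Chapter III].

**(F4)** If $\chi$ is a locally Lipschitz real function of one variable and $E$ is measurable, then $\chi(E)$ has outer measure at most $\int_E|\chi'|$.

## III. Problem Statement

The agents seek to solve
$$\min_{x\in\mathbb R^N}\ f(x)=\sum\nolimits_{i=1}^Nf^i(x^i)\quad\text{subject to}\quad\mathbf 1^\top x=b.\tag{3}$$
Capacity limits are imposed by setting $f^i=+\infty$ outside an interval.

*Assumption 1:*

(a) Each $f^i:\mathbb R\to\mathbb R\cup\{+\infty\}$ is $\mu$-weakly convex.

(b) The demand $b$ lies in the interior of $\sum_i\operatorname{dom}f^i$.

(c) Either $\{x:\mathbf 1^\top x=b,\ f(x)\le\ell\}$ is bounded for every $\ell\in\mathbb R$, or every $f^i$ is convex and (3) has a minimizer.

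The setting of [1, Theorem 5.1] satisfies Assumption 1 with $\mu=0$. Under either alternative in (c), the optimal value $f^\star$ is finite and attained. A *KKT point* is a pair $(y^\star,x^\star)\in\mathbb R\times\mathbb R^N$ with
$$-y^\star\mathbf 1\in\partial f(x^\star),\qquad\mathbf 1^\top x^\star=b.\tag{4}$$
For convex costs, (b) makes the optimal value subdifferentiable as a function of the demand. In that case $x^\star$ is a minimizer exactly when (4) holds for some $y^\star$.

## IV. The Central Solver under Nonconvex Costs

The algorithm of [1] was modeled on the central dynamics
$$\dot y=\mathbf 1^\top x-b,\qquad\dot x=-\nabla f(x)-\rho(\mathbf 1^\top x-b)\mathbf 1-y\mathbf 1.\tag{5}$$
We first show that a large penalty cannot ensure convergence of (5) for nonconvex costs. For $\mu,\varepsilon>0$, consider
$$b=0,\qquad f(x)=\tfrac12x^\top H_\varepsilon x,\qquad H_\varepsilon=\operatorname{Diag}\big(-\mu,\ (N-1)\mu+\varepsilon,\dots,(N-1)\mu+\varepsilon\big).\tag{6}$$
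On the feasible set, the Cauchy–Schwarz inequality gives $2f(x)\ge\varepsilon\sum_{i\ge2}(x^i)^2$. Hence Assumption 1 holds.

*Lemma 4.1: (An instability test):* Let $G(\omega)\ge\omega I$, $\omega>0$, be a continuous family of symmetric matrices with $G(\omega)\mathbf 1=\gamma(\omega)\mathbf 1$. Suppose that, as $\omega\to0$,
$$\omega\gamma(\omega)\to\gamma_0>0,\qquad\|\Pi G(\omega)\Pi\|\le k_0\omega+o(\omega).$$
If $\gamma_0k_0<(N-1)\mu^2$, then for every small $\varepsilon>0$ there is $\omega>0$ for which $H_\varepsilon+G(\omega)$ is singular.

*Proof:* Let $u$ be the first column of $\Pi$, and let $\tau=\mu(N-1)/N$. Then $H_0u=-\tau\mathbf 1$. For $\xi=u+\omega\tau\mathbf 1/\gamma_0$ we obtain
$$\xi^\top(H_0+G(\omega))\xi\le\omega\,\frac{N-1}N\Big(k_0-\frac{(N-1)\mu^2}{\gamma_0}\Big)+o(\omega).$$
This is negative for some small $\omega$, and stays negative when $H_0$ is replaced by $H_\varepsilon$ with $\varepsilon$ small. For large $\omega$, the matrix $H_\varepsilon+G(\omega)$ is positive definite. Its smallest eigenvalue therefore vanishes in between. □

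Apply the lemma to $G(\omega)=\omega I+(\rho+1/\omega)\mathbf 1\mathbf 1^\top$, with $\gamma_0=N$ and $k_0=1$. A null vector $\xi\neq0$ gives the solution $x=\xi\exp(\omega t)$, $y=\mathbf 1^\top x/\omega$ of (5). Thus, if $\mu^2>N/(N-1)$, then for every $\rho>0$ the central solver diverges on some problem of the form (6).

## V. Distributed Augmented Lagrangian Algorithm for Weakly Convex Resource Allocation

Let $\sum_i\bar b^i=b$. The algorithm of [1], written with subgradients, is
$$\dot v^i=\sum\nolimits_j\mathsf a_{ij}(y^i-y^j),\tag{7a}$$
$$\dot y^i=x^i-\bar b^i-\sum\nolimits_j\mathsf a_{ij}(y^i-y^j)-v^i,\tag{7b}$$
$$\dot x^i\in-\partial f^i(x^i)-\rho(x^i-\bar b^i-v^i)-y^i.\tag{7c}$$
A *trajectory* is a locally Lipschitz function on $[0,\infty)$ that satisfies (7) almost everywhere, with $\mathbf 1^\top v(0)=0$ and $x(0)\in\operatorname{dom}\partial f$. For finite-valued costs the last condition is automatic. By (F3), each such initial state gives exactly one trajectory. Define
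$$\bar\rho(\mu)=(N-1)\big(\mu+4(1+\kappa)\sqrt\mu\big)^2.\tag{8}$$

*Theorem 5.1: (Convergence of (7) for weakly convex costs):* Let $\mathcal G$ be connected and undirected, let Assumption 1 hold, and let $\rho>\bar\rho(\mu)$. Then every trajectory of (7) satisfies
$$(v(t),y(t),x(t))\to(x^\star-\bar b,\ y^\star\mathbf 1,\ x^\star)$$
for some KKT point $(y^\star,x^\star)$ of (3). Moreover, the residual
$$\mathcal R=|\mathbf 1^\top x-b|+\|\Pi y\|+\operatorname{dist}(-y,\partial f(x))$$
is square integrable, so $\inf_{[t/2,t]}\mathcal R=o(t^{-1/2})$. For convex costs these conclusions hold for every $\rho>0$, and $x^\star$ is a minimizer.

We prepare the proof with three lemmas, all under the hypotheses of the theorem. Along a trajectory, set
$$e=x-\bar b-v,\qquad r=\mathbf 1^\top x-b,\qquad\eta=\tfrac1N\mathbf 1^\top y,\qquad g=-(\dot x+\rho e+y),\qquad\bar g=\tfrac1N\mathbf 1^\top g.$$
Let $\mathcal T$ be the full-measure set of $t>0$ at which $\dot x$ exists and $g\in\partial f(x)$. Since $\mathbf 1^\top v\equiv0$, we have $r=\mathbf 1^\top e$ and
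$$e=\dot y+Ly,\qquad\dot x=\dot e+Ly=\ddot y+L\dot y+Ly,\qquad\dot\eta=\frac rN,\qquad\bar g+\eta=-\frac{\dot r+\rho r}N.\tag{9}$$

Fix $p>\mu$ with $\rho>\bar\rho(p)$. For the analysis only, introduce the filtered multiplier $w$ by
$$\theta\dot w+w=y,\qquad w(0)=y(0),\qquad\theta=\frac{\rho\kappa}{\rho+\kappa},$$
and put
$$\sigma=\big(\|\dot x\|^2+\|e\|^2+\|\Pi y\|^2+\|\dot w\|^2\big)^{1/2}.$$
The letter $C$ denotes constants that depend only on $L,\rho,p,\mu$. On $\mathcal T$, each of $r$, $\dot r$, $\dot e$, $\dot y$, $\ddot y$, $\Pi w$, $\ddot w$, $\Pi g$, $g+\eta\mathbf 1$ and $\mathcal R$ has norm at most $C\sigma$.

The function $h=f+\frac p2\|\cdot\|^2$ is separable and strongly convex. The gradient of its conjugate, $\nabla h^*=(\partial h)^{-1}$, therefore acts coordinatewise through nondecreasing, $(p-\mu)^{-1}$-Lipschitz maps $J^i:\mathbb R\to\mathbb R$. Define
$$P(x,d)=\inf\big\{f(u)+\tfrac p2\|\Pi(u-x)\|^2:\ \mathbf 1^\top u=d\big\}$$
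and the three functions of time
$$M=P(x,b),\qquad\Phi=f(x)-P(x,\mathbf 1^\top x)+P(x,b),\qquad\Lambda=f(x)+\eta r.$$
Thus $\Phi$ is the cost, corrected by the price of the current supply mismatch.

*Lemma 5.1: (The corrected cost):* The functions $\Phi$ and $\Lambda$ are locally Lipschitz, and almost everywhere
$$\dot\Phi\le(\Pi g)^\top\dot x+\sqrt{N-1}\Big(\|\dot e\|\,\|\Pi g\|+p\,\frac{|r|}{\sqrt N}\,\|\dot x\|\Big),\tag{10}$$
$$\dot\Lambda=(\Pi g)^\top\dot x+(r^2-\dot r^2-\rho r\dot r)/N.\tag{11}$$
On $\mathcal T$,
$$\max\{f^\star,\ \Lambda-C\sigma^2\}\le M\le\Phi\le M+C\sigma^2.\tag{12}$$

*Proof:* Since $p>\mu$, the function
$$f(u)+\tfrac p2\|\Pi(u-x)\|^2+\tfrac m2\big(\|x\|^2+(\mathbf 1^\top u)^2\big)$$
is jointly convex in $(u,x)$ for large $m$. It is coercive in $u$ on $\{\mathbf 1^\top u=d\}$, locally uniformly in $(x,d)$. Hence $P$ is $m$-weakly convex, and its finite values are attained. The subgradient inequality for the same convex function shows that
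$$\mathbf 1^\top u=d,\quad\nu\mathbf 1+p\Pi(x-u)\in\partial f(u)\quad\Longrightarrow\quad\big(p\Pi(x-u),\nu\big)\in\partial P(x,d).\tag{13}$$

Fix $t\in\mathcal T$ and define $U^i(\nu)=J^i(px^i+\nu)$. Each $U^i$ is continuous and nondecreasing, and
$$\nu\mathbf 1+p(x-U(\nu))\in\partial f(U(\nu)).$$
Because $U^i(g^i)=x^i$, we have $U(\min_ig^i)\le x\le U(\max_ig^i)$ coordinatewise. So there is $\nu\in[\min_ig^i,\max_ig^i]$ for which $u=U(\nu)$ satisfies $\mathbf 1^\top u=\mathbf 1^\top x$.

The range of $U^i$ is $\operatorname{dom}\partial f^i$, so Assumption 1(b) also gives a point $u_0=U(\nu_0)$ with $\mathbf 1^\top u_0=b$. All coordinates of $u-u_0$ have the same sign. Consequently,
$$|\bar g-\nu|\le\|\Pi g\|_\infty,\qquad\|u-u_0\|_1=|r|.\tag{14}$$

The quantities $\nu$, $u$ and $u_0$ are locally bounded in time. Applying (13) and (F2) to $P$ and to $P(\cdot,b)$ gives
$$\begin{aligned}\dot\Phi&=g^\top\dot x-p(x-u)^\top\Pi\dot x-\nu\dot r+p(x-u_0)^\top\Pi\dot x\\&=(\Pi g)^\top\dot x+(\bar g-\nu)\dot r+p(u-u_0)^\top\Pi\dot x.\end{aligned}$$
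Now (10) follows from (1), (14) and $|\dot r|\le\sqrt N\|\dot e\|$. Identity (11) follows from (F2) and (9).

The bounds $f^\star\le M$ and $P(x,\mathbf 1^\top x)\le f(x)$ are immediate. Inserting (2) in the definition of $P$ and minimizing over $\Pi(u-x)$ gives
$$P(x,d)\ge f(x)+\bar g\,(d-\mathbf 1^\top x)-\frac\mu{2N}(d-\mathbf 1^\top x)^2-\frac{\|\Pi g\|^2}{2(p-\mu)}.$$
The choices $d=\mathbf 1^\top x$ and $d=b$ give the remaining bounds in (12). □

For functions $X,Y$ of time, write $X\preceq Y$ if
$$\int_s^tX\le\int_s^tY+C\big(\sigma(s)^2+\sigma(t)^2\big)\quad\text{for all }s<t\text{ in }\mathcal T.$$
Write $X\simeq Y$ if both $X\preceq Y$ and $Y\preceq X$. For $z\in\{y,w\}$ and a fixed symmetric matrix $Q$, integration by parts gives
$$z^{(j)\top}Qz^{(j+1)}\simeq0,\qquad z^{(j)\top}Qz^{(j+2)}\simeq-z^{(j+1)\top}Qz^{(j+1)}.$$
Here we require $Q\mathbf 1=0$ when $j=0$, and we use derivatives of order at most two for $y$ and at most three for $w$. With $D=\dot y^\top L\dot y\ge0$, these rules and (9) yield
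$$(Ly)^\top\dot e\simeq-D,\qquad\dot y^\top\dot x\simeq(\Pi\dot y)^\top\dot x\simeq D,\qquad\|\Pi\dot e\|^2\simeq\|\Pi\ddot y\|^2+\|L\dot y\|^2.\tag{15}$$
Using also $2D\le\|\Pi\dot y\|^2+\|L\dot y\|^2$, we get
$$\|\dot x\|^2\preceq\|Ly\|^2+\|\dot e\|^2,\qquad2D\preceq\|\Pi\dot y\|^2+\|\Pi\dot e\|^2.\tag{16}$$

The next lemma says that $e$ and $\Pi y$ move slowly compared with $x$.

*Lemma 5.2: (Velocity estimates):* Let $k=1+\rho+\kappa$ and $\delta=(1+\kappa)\sqrt{2p/\rho}$. Then
$$k\|\dot e\|^2\preceq\delta^2(1+\rho)\|\dot x\|^2,\qquad k\|\Pi\dot y\|^2\preceq\delta^2(1+\rho)\|\dot x\|^2.$$

*Proof:* Let $a=\ddot w+L\dot w+Lw$. By (9),
$$\dot x=a+\theta\dot a=\theta w^{(3)}+(I+\theta L)\ddot w+(1+\theta)L\dot w+Lw.\tag{17}$$
Define $\zeta=p(x-\theta a)-a-\rho(\dot w+Lw)-w$. This function is locally Lipschitz, and
$$\dot\zeta=pa-\dot a-\rho\ddot w-(I+\rho L)\dot w,\qquad\zeta+\theta\dot\zeta=px+g\in\partial h(x).$$
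In particular, $\|\dot\zeta\|\le C\sigma$ on $\mathcal T$.

Consider the Fenchel gap $B=h(x)+h^*(\zeta)-\zeta^\top x$. Since $\nabla h^*$ is Lipschitz and monotone,
$$0\le B\le\frac{\theta^2\|\dot\zeta\|^2}{2(p-\mu)},\qquad\dot B=\theta\dot\zeta^\top\dot x+\dot\zeta^\top\big(\nabla h^*(\zeta)-\nabla h^*(\zeta+\theta\dot\zeta)\big)\le\theta\dot\zeta^\top\dot x.$$
Hence $0\preceq\dot\zeta^\top\dot x$.

As $a^\top\dot a\simeq0$, we have $(pa-\dot a)^\top\dot x\simeq p\|a\|^2-\theta\|\dot a\|^2\preceq p\|\dot x\|^2$. From (17),
$$\begin{aligned}\rho\ddot w^\top\dot x&\simeq\rho\ddot w^\top(I+\theta L)\ddot w-\rho\dot w^\top L\dot w,\\\dot w^\top(I+\rho L)\dot x&\simeq-\theta\ddot w^\top(I+\rho L)\ddot w+(1+\theta)\dot w^\top(I+\rho L)L\dot w.\end{aligned}$$
It follows that
$$(\rho-\theta)\|\ddot w\|^2+\dot w^\top\big[(1+\theta)(I+\rho L)-\rho I\big]L\dot w\preceq p\|\dot x\|^2.$$
Our choice of $\theta$ gives $\theta(1+\rho\lambda_2)=\rho$. The matrix in the second term is therefore at least $(1+\rho\lambda_2)\lambda_2\Pi=(\rho+\kappa)\kappa^{-2}\Pi$. Also $\rho-\theta=\theta^2(\rho+\kappa)\kappa^{-2}$. Since $\|\Pi\dot y\|^2\simeq\|\Pi\dot w\|^2+\theta^2\|\Pi\ddot w\|^2$, we conclude that
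$$\|\Pi\dot y\|^2\preceq\frac{p\kappa^2}{\rho+\kappa}\|\dot x\|^2.\tag{18}$$

Next, let $\Delta$ denote the forward time difference with step $\tau>0$. Monotonicity of $\partial f+\mu I$ gives
$$\tfrac12\tfrac d{dt}\|\Delta x\|^2\le\mu\|\Delta x\|^2-\Delta x^\top(\rho\Delta e+\Delta y).$$
Integrate, divide by $\tau^2$, and let $\tau\to0$. By dominated convergence, for $s<t$ in $\mathcal T$,
$$\tfrac12\|\dot x(t)\|^2-\tfrac12\|\dot x(s)\|^2\le\int_s^t\big(\mu\|\dot x\|^2-\dot x^\top(\rho\dot e+\dot y)\big).\tag{19}$$
By (15), this implies $\rho\|\dot e\|^2\preceq p\|\dot x\|^2+\rho D$. Then (16) and (18) give
$$\|\dot e\|^2\preceq p\Big(\frac2\rho+\frac{\kappa^2}{\rho+\kappa}\Big)\|\dot x\|^2.$$
Finally, $k/(1+\rho)\le\min\{1+\kappa,(\rho+\kappa)/\rho\}$. So the last coefficient, multiplied by $k/(1+\rho)$, is at most $p(2+2\kappa+\kappa^2)/\rho\le\delta^2$. The coefficient in (18) is smaller still. □

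*Lemma 5.3: (Dissipation inequality):* There are $c>0$ and $\beta\in(0,1)$, depending only on $L,\rho,p,\mu$, such that for all $s<t$ in $\mathcal T$,
$$c\int_s^t\sigma^2+(1-\beta)M(t)\le M(s)-\beta\Lambda(s)+C\big(\sigma(s)^2+\sigma(t)^2\big).\tag{20}$$

*Proof:* Put $\alpha=p\sqrt{(N-1)/(1+\rho)}$. The condition $\rho>\bar\rho(p)$ implies
$$\alpha+2\sqrt2\sqrt{N-1}\,\delta<1.\tag{21}$$
Define
$$K=(1+\rho)I+L^+,\qquad S=(Ly)^\top KLy,\qquad Z=S/(1-\delta^2).$$
By (16) and Lemma 5.2, $(1+\rho)\|\dot x\|^2\preceq S+\delta^2(1+\rho)\|\dot x\|^2$. Therefore
$$(1+\rho)\|\dot x\|^2\preceq Z,\qquad k\|\dot e\|^2\preceq\delta^2Z,\qquad k\|\Pi\dot y\|^2\preceq\delta^2Z.\tag{22}$$

By (9), $-\Pi g=KLy+\Pi\dot e+\rho\Pi\dot y$. Multiply by $\dot x=Ly+\dot e$, and use (15) together with $(KLy)^\top\dot e\simeq-(1+\rho)D-\|\Pi\dot y\|^2$. This gives
$$-(\Pi g)^\top\dot x\simeq S+\|\Pi\dot e\|^2-2D-\|\Pi\dot y\|^2.\tag{23}$$
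We now bound the three terms of (10).

For the first term, (16), (22) and (23) give
$$(\Pi g)^\top\dot x\preceq-S+2\|\Pi\dot y\|^2\preceq-(1-3\delta^2)Z.$$

For the second, $\|K\|=k$ implies $\|KLy\|^2\le kZ$. Young's inequality and (22) give
$$\|\dot e\|\,\|\Pi g\|\le\frac{k\|\dot e\|^2}{2\delta}+\frac{\delta Z}2+\Big(1+\frac\rho2\Big)\|\dot e\|^2+\frac\rho2\|\Pi\dot y\|^2\preceq(\delta+\delta^2)Z.$$

For the third, (11), (23) and $\|\Pi\dot e\|^2+\dot r^2/N=\|\dot e\|^2$ give
$$r^2/N\preceq\dot\Lambda+S+\|\dot e\|^2\preceq\dot\Lambda+Z.\tag{24}$$
Hence
$$\sqrt{N-1}\,p\,\frac{|r|}{\sqrt N}\|\dot x\|\le\frac\alpha2\Big(\frac{r^2}N+(1+\rho)\|\dot x\|^2\Big)\preceq\frac\alpha2\dot\Lambda+\alpha Z.$$

Adding the three bounds, we obtain
$$\dot\Phi\preceq\tfrac\alpha2\dot\Lambda-c_0Z,\qquad c_0=1-\alpha-3\delta^2-\sqrt{N-1}(\delta+\delta^2).$$
By (21), $1+4\delta<1+\sqrt2<2\sqrt2$. Thus $c_0\ge1-\alpha-\sqrt{N-1}\,\delta(1+4\delta)>0$.

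To compare $\sigma^2$ with $Z$, note that
$$\|\Pi y\|^2\le\kappa S,\qquad\|e\|^2\le2\|\dot y\|^2+2S,\qquad\|\dot w\|^2\preceq\|\dot y\|^2=\|\Pi\dot y\|^2+r^2/N.$$
By (22) and (24), $\sigma^2\preceq C_1Z+C_2\dot\Lambda$ for some $C_1,C_2>0$. Choose $c>0$ such that $cC_1\le c_0$ and $\beta=\alpha/2+cC_2<1$. Then $c\sigma^2+\dot\Phi-\beta\dot\Lambda\preceq0$, and (12) turns this into (20). □

*Proof of Theorem 5.1:* We prove the conclusions for a bounded trajectory. The Appendix, which uses Step 1 but not Steps 2 and 3, shows that every trajectory is bounded.

*Step 1: the residual vanishes.* Since $e$ and $y$ are bounded,
$$\tfrac d{dt}f(x)=-\|\dot x\|^2-(\rho e+y)^\top\dot x\le-\tfrac12\|\dot x\|^2+O(1).$$
The function $f$ is bounded below on bounded sets, so $\int_0^t\|\dot x\|^2=O(1+t)$. The other terms of $\sigma$ are bounded. Hence $\sigma$ is bounded along some sequence in $\mathcal T$ that tends to infinity. By (20) and $M\ge f^\star$,
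$$W(s):=\int_s^\infty\sigma^2<\infty.$$
This proves the claims about $\mathcal R$.

The derivative of $\sigma^2-\|\dot x\|^2$ is at most $C\sigma^2$. With (19), this gives $\sigma(t)^2\le\sigma(s)^2+CW(s)$ for $s<t$ in $\mathcal T$. Thus $\sigma\to0$ along $\mathcal T$, and by continuity $e\to0$ and $\Pi y\to0$. By (11), $|\dot\Lambda|\le C\sigma^2$, so $\Lambda$ has a finite limit $f_\infty$.

Every limit point $(\eta_\circ,x_\circ)$ of $(\eta,x)$ is approached along a sequence in $\mathcal T$. Along that sequence, $g\to-\eta_\circ\mathbf 1$ and $r\to0$. By (F1), $(\eta_\circ,x_\circ)$ is a KKT point and $f(x_\circ)=f_\infty$.

Letting $t\to\infty$ in (20) and using (12), we obtain for $s\in\mathcal T$
$$cW(s)\le\big(M(s)-f_\infty\big)+\beta\big(f_\infty-\Lambda(s)\big)+C\sigma(s)^2.\tag{25}$$

*Step 2: the multiplier converges.* Suppose that the interval $\mathcal J=(\liminf\eta,\limsup\eta)$ is nonempty. Since $|\dot\eta|\le\sigma$, the function $W$ is then positive at all times. For integers $n\ge1$, let
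$$T_n=\{t\in\mathcal T:W(t)\le n\sigma(t)^2\}.$$
Then
$$\int_{T_n\cap[s,\infty)}|\dot\eta|\le\sqrt n\int_s^\infty\frac{\sigma^2}{\sqrt W}=2\sqrt{nW(s)}\to0\quad\text{as }s\to\infty.$$
By (F4), each set $E_n=\bigcap_{s>0}\eta(T_n\cap[s,\infty))$ is null. So is $\eta([0,\infty)\setminus\mathcal T)$.

Define the Lipschitz functions $\Gamma^i(z)=z-pJ^i(z)$. Again by (F4), the points where $\Gamma^i$ has no derivative or has derivative zero have a null image. We can therefore choose $\eta_\circ\in\mathcal J$ such that:

- $\eta_\circ$ belongs to no $E_n$;
- $\eta$ takes the value $\eta_\circ$ only at times in $\mathcal T$;
- for each $i$, $\Gamma^i$ has a nonzero derivative at every solution of $\Gamma^i(z)=-\eta_\circ$.

Take $t_j\to\infty$ with $\eta(t_j)=\eta_\circ$ and $x(t_j)\to x_\circ$. The numbers $z_j^i=g^i(t_j)+px^i(t_j)$ converge to $z^i_\circ=-\eta_\circ+px_\circ^i$, and
$$J^i(z_j^i)=x^i(t_j),\quad\Gamma^i(z_j^i)=g^i(t_j),\quad J^i(z^i_\circ)=x^i_\circ,\quad\Gamma^i(z^i_\circ)=-\eta_\circ.$$
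Since $(\Gamma^i)'(z^i_\circ)\ne0$, we have $|z^i_j-z^i_\circ|=O(|g^i(t_j)+\eta_\circ|)=O(\sigma(t_j))$. As $J^i$ is Lipschitz, $\|x(t_j)-x_\circ\|=O(\sigma(t_j))$.

Using $x_\circ$ as a competitor in the definition of $M$, and applying (2) at $x_\circ$, we get
$$M(t_j)\le f_\infty+\tfrac p2\|x(t_j)-x_\circ\|^2,\qquad\Lambda(t_j)\ge f_\infty-\tfrac\mu2\|x(t_j)-x_\circ\|^2.$$
So (25) gives $W(t_j)=O(\sigma(t_j)^2)$. This places $\eta_\circ$ in some $E_n$, a contradiction. Hence $y\to y^\star\mathbf 1$ for some $y^\star\in\mathbb R$.

*Step 3: the allocation converges.* The limit set $\Omega$ of $x$ is compact and connected. Its projection on coordinate $i$ is thus a compact interval $I^i$, possibly a point. By Step 1, $-y^\star\in\partial f^i(z)$ for all $z\in I^i$. Monotonicity of $\partial f^i+\mu I$ then forces $\partial f^i(z)=\{-y^\star\}$ in the interior of $I^i$.

Choose $x_\circ\in\Omega$ for which $\mathcal I=\{i:x^i_\circ\in\operatorname{int}I^i\}$ has the largest cardinality, and suppose that $x(t)\not\to x_\circ$. Take a closed ball $\mathcal B$ about $x_\circ$ with radius $\varrho>0$ so small that:

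- $x(t)$ lies outside $\mathcal B$ at arbitrarily late times;
- $z^i\in\operatorname{int}I^i$ for all $z\in\mathcal B$ and $i\in\mathcal I$;
- $\varrho$ is less than the length of every nondegenerate $I^i$.

There are times $s_j<t_j$ tending to infinity such that
$$x([s_j,t_j])\subset\mathcal B,\qquad x(s_j)\to x_\circ,\qquad x(t_j)\to x_\circ+\xi,\qquad\|\xi\|=\varrho.$$
Both limits are feasible, so $\mathbf 1^\top\xi=0$. For $i\notin\mathcal I$, maximality of $\mathcal I$ shows that $x^i_\circ$ and $x^i_\circ+\xi^i$ are both endpoints of $I^i$. Hence $\xi^i=0$ for these $i$.

Let $q=x+\rho(y+v)+L^+v$. By (7), $\dot q=-g-\eta\mathbf 1$. Almost everywhere on $[s_j,t_j]$ we have $g^i=-y^\star$ for $i\in\mathcal I$, and so $\xi^\top\dot q=(y^\star-\eta)\mathbf 1^\top\xi=0$.

On the other hand, $y$ converges and $v=x-\bar b-e$ with $e\to0$. Thus $q(t_j)-q(s_j)\to K\xi$. It follows that $\xi^\top K\xi=0$, which contradicts $K>0$. Therefore $x$ converges, and so does $v$. □

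We next show how much penalty is necessary. For the given graph, let $\rho^\star(\mu)$ be the infimum of those $\rho_0\ge0$ such that, for every $\rho>\rho_0$ and every problem satisfying Assumption 1 with modulus $\mu$, all trajectories of (7) converge.

*Proposition 5.1: (Sharpness of the penalty threshold):* For every connected undirected graph and every $\mu>0$,
$$\max\{\mu,\ (N-1)\mu^2-1-\kappa\}\le\rho^\star(\mu)\le\bar\rho(\mu).$$
Consequently, $\rho^\star(\mu)$ is comparable to $\mu+\mu^2$, with constants depending on the graph, and
$$\rho^\star(\mu)=(N-1)\mu^2+O(\mu^{3/2})\quad\text{as }\mu\to\infty.$$

*Proof:* The upper bound is Theorem 5.1. For the lower bounds, take $b=0$ and $\bar b=0$.

If $0<\rho\le\mu$, let $f^i(z)=-\rho z^2/2$ on $[-1,1]$ and $f^i=+\infty$ elsewhere. Then $v=0$, $y=\frac12(\sin t)\mathbf 1$, $x=\frac12(\cos t)\mathbf 1$ is a periodic trajectory.

If $0<\rho<(N-1)\mu^2-1-\kappa$, use the costs (6) and the matrices
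$$G(\omega)=\omega I+\omega\big((1+\rho\omega)I+\rho L\big)(\omega^2I+\omega L+L)^{-1}.\tag{26}$$
They satisfy $G(\omega)\mathbf 1=(\omega+\rho+1/\omega)\mathbf 1$, and $G(\omega)=\omega K+O(\omega^2)$ on $\mathbf 1^\perp$. Lemma 4.1 applies with $\gamma_0=1$ and $k_0=1+\rho+\kappa$. It gives $\omega>0$ and $\xi\ne0$ with $(H_\varepsilon+G(\omega))\xi=0$. Substitution shows that
$$x=\xi\exp(\omega t),\qquad y=\omega(\omega^2I+\omega L+L)^{-1}x,\qquad v=Ly/\omega$$
is an unbounded trajectory of (7). □

## VI. Examples

We give two analytical examples. The first is an application of Theorem 5.1, and the second shows that its restriction to one resource is essential.

*Valve-point dispatch.* Let generator $i$ have cost
$$f^i(z)=a^iz^2+c^iz+\big|d^i\sin\big(\varphi^i(z-x^i_{\mathsf l})\big)\big|\quad\text{on }[x^i_{\mathsf l},x^i_{\mathsf u}],$$
with $f^i=+\infty$ elsewhere. On its domain, this cost is the maximum of two smooth functions whose second derivatives are at least $2a^i-|d^i|(\varphi^i)^2$. All the costs are therefore $\mu$-weakly convex with
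$$\mu=\max\big\{0,\ \max\nolimits_i\big(|d^i|(\varphi^i)^2-2a^i\big)\big\}.$$
Suppose that $\sum_ix^i_{\mathsf l}<b<\sum_ix^i_{\mathsf u}$ and $\rho>\bar\rho(\mu)$. From $v(0)=0$, any $y(0)$ and any outputs within the limits, algorithm (7) respects the limits at all times and converges to a KKT dispatch.

*Two resources.* Fix any $\mu,\rho>0$. Let $N=2$, $x^i\in\mathbb R^2$ and $\bar b^1=\bar b^2=0$, and run (7) with vector states. Take homogeneous quadratic costs with Hessians
$$\begin{pmatrix}\varepsilon&\tau\\\tau&\tau^2/\mu\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}\varepsilon&-\tau\\-\tau&\tau^2/\mu\end{pmatrix},\qquad\tau^2>1+\rho+\kappa.$$
For $\varepsilon>0$, both costs are $\mu$-weakly convex, and the total cost is strongly convex on the feasible set. Let $H$ be the total Hessian at $\varepsilon=0$, and let $u=(1,0,-1,0)^\top$. Then $Hu=(0,\tau,0,\tau)^\top$. For $\xi=u-\omega Hu$ and $G$ as in (26),
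$$\xi^\top\big(H+G(\omega)\otimes I_2\big)\xi=2\omega(1+\rho+\kappa-\tau^2)+O(\omega^2),$$
which is negative for small $\omega$. As in Lemma 4.1 and Proposition 5.1, there is an unbounded trajectory for small $\varepsilon>0$. So with two resources, no threshold depending only on $\mu>0$ and the graph can exist.

## VII. Conclusions

Under Assumption 1, the distributed algorithm of [1] converges to a single KKT point for scalar, nonsmooth, weakly convex costs on a fixed connected undirected graph, provided that $\rho>\bar\rho(\mu)$. Every positive penalty is admissible for convex costs. On each such graph the least sufficient penalty is asymptotic to $(N-1)\mu^2$, whereas no penalty suffices for the central dynamics once $\mu^2>N/(N-1)$. The exact value of $\rho^\star(\mu)$ at finite $\mu>0$ is not determined here, and time-varying graphs are not treated.

## Appendix

*Boundedness of trajectories in Theorem 5.1*

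**A. If $x$ is bounded, so are $v$ and $y$.** The pair $(v,\Pi y)$ solves a linear system on $\mathbf 1^\perp\times\mathbf 1^\perp$ with bounded input $\Pi(x-\bar b)$. Its modes have characteristic polynomials $\omega^2+\lambda\omega+\lambda$, where $\lambda$ ranges over the positive eigenvalues of $L$. These are Hurwitz, so $v$, $\Pi y$ and $e$ are bounded. So is $\dot\eta=r/N$.

By Assumption 1(b), there are $x_-$ and $g_-\in\partial f(x_-)$ with $\mathbf 1^\top x_-<b$. Let $T=\sup_t\|x(t)-x_-\|_\infty$. Whenever $x^i>x_-^i$, we have $g^i\ge g_-^i-\mu T$. Hence there is $\eta_1>\eta(0)$ such that $\dot x^i\le-1$ at almost every time when $\eta\ge\eta_1$ and $x^i>x^i_-$.

Once $\eta$ has stayed above $\eta_1$ for time $T$, we therefore have $x\le x_-$, and thus $\dot\eta<0$, for as long as $\eta$ remains above $\eta_1$. It follows that $\eta\le\eta_1+T\sup|\dot\eta|$. The lower bound is symmetric.

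**B. Bounded feasible sublevel sets.** Fix $s\in\mathcal T$ and a minimizer $x^\star$. Let $f_R$ equal $f$ on $[-R,R]^N$ and $+\infty$ elsewhere. Take $R$ so large that $f_R$ satisfies Assumption 1 and that the open box contains $x^\star$ and $x([0,s+1])$. A subscript $R$ will refer to the trajectory for $f_R$ from the same initial state. By uniqueness, it agrees with the original trajectory on $[0,s+1]$.

The new trajectory is bounded by part A, so Step 1 applies to it, with constants independent of $R$. We have
$$M_R(s)\le f^\star+\tfrac p2\|x^\star-x(s)\|^2,\qquad\Lambda_R(s)=\Lambda(s),\qquad\sigma_R(s)=\sigma(s),\qquad f_{R,\infty}\ge f^\star.$$
Since $\beta<1$, inequality (25) bounds $W_R(s)$ independently of $R$. Both $\frac d{dt}r_R^2$ and $\dot\Phi_R$ are at most $C\sigma_R^2$. Using (12), we conclude that $|r_R|$ and $M_R\le\Phi_R$ are bounded above on $[s,\infty)$, independently of $R$.

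Let $u$ attain the infimum defining $M_R(t)$. It is feasible and satisfies
$$f(u)+\tfrac p2\|\Pi(u-x_R(t))\|^2=M_R(t).$$
So $u$ lies in a fixed bounded sublevel set. Since $f(u)\ge f^\star$, the vector $\Pi(u-x_R(t))$ is uniformly bounded too. Together with the bound on $r_R$, this bounds $x_R$ independently of $t$ and $R$.

For large $R$, then, $x_R$ stays in the open box, where $\partial f_R=\partial f$. By uniqueness the two trajectories coincide, and the original one is bounded.

**C. Convex costs with a minimizer.** Fix a KKT point and set
$$\hat x=x-x^\star,\qquad\hat v=v-(x^\star-\bar b),\qquad\hat g=g+y^\star\mathbf 1,\qquad\psi=y-y^\star\mathbf 1+\rho e,\qquad z=\hat v+\rho Ly.$$
Convexity gives $\hat x^\top\hat g\ge0$ and $F:=f(x)-f^\star+y^\star r\ge0$. From (7),
$$\dot x=-\hat g-\psi,\qquad\dot\psi=\hat x+\rho\dot x-z-Ly,\qquad\dot z=L(\psi-\rho Ly),\qquad\mathbf 1^\top z=0.$$
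Therefore, almost everywhere,
$$\begin{aligned}
\tfrac d{dt}\big(\rho F+\tfrac12\|\hat x\|^2\big)&=-\rho\|\dot x\|^2-\hat x^\top\hat g-\psi^\top(\hat x+\rho\dot x),\\
\tfrac d{dt}\tfrac12\|\psi\|^2&=\psi^\top(\hat x+\rho\dot x)-\psi^\top z-\psi^\top Ly,\\
\tfrac d{dt}\tfrac12z^\top L^+z&=\psi^\top z-\rho\hat v^\top Ly-\rho^2\|Ly\|^2,\\
\tfrac d{dt}\tfrac\rho2\big(\|\hat v\|^2+y^\top Ly\big)&=\rho\hat v^\top Ly+\psi^\top Ly-y^\top Ly-\rho\|Ly\|^2.
\end{aligned}$$
Let $V$ be the sum of the four nonnegative functions differentiated on the left. Then
$$\dot V=-\rho\|\dot x\|^2-\hat x^\top\hat g-y^\top Ly-\rho(1+\rho)\|Ly\|^2\le0.$$
Hence $\hat x$, $\hat v$ and $\psi$ are bounded, and so is the trajectory. □
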